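\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator*{\avg}{avg}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\title{A power law for the frequency sensitivity of trained\\ ReLU CNNs with full-size kernels on Gaussian images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
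\maketitle

\begin{abstract}
For linear convolutional neural networks (CNNs), representation cost theory explains how frequency sensitivity depends on the spectrum of the training data. We determine the high-frequency asymptotics for ReLU CNNs of any depth and width. The kernels are full-size, and the images are continuum Gaussian fields whose power spectrum $\tau$ is positive and $O(|\omega|^{-\alpha})$ with $\alpha>3/2$. Let $S(\omega)$ be the mean squared derivative of the trained network along the Fourier mode $\omega$. We prove that the average of $|\omega|^6S(\omega)/\tau(\omega)$ over large annuli converges almost surely to an explicit constant. This holds for stochastic gradient descent with weight decay and an arbitrarily small injected noise, either started from band-limited weights or running with bounded weights from the infinite past. It also holds at every stationary point that satisfies stated non-degeneracy conditions. The constant is positive once some first-layer channel that still affects the output has received error signal along ReLU boundaries of two different orientations. The exponent $6$ depends on neither depth nor weight decay. It arises from two applications of Porod's law of small-angle scattering.
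\end{abstract}

\section{Introduction}\label{sec:intro}

Trained CNNs respond very differently to perturbations of different spatial frequencies, and the pattern changes with the training data \cite{tsuzuku,yin}. Godfrey et al.\ \cite{godfrey} explained this for linear CNNs with full-size kernels. Weight decay becomes a sparsity penalty in frequency space, and it suppresses the frequencies at which the images have little power. They proposed three hypotheses for nonlinear networks: (I) sensitivity follows the spectrum of the data, (II) depth strengthens this effect, and (III) so does weight decay. They tested the hypotheses on several architectures, including ReLU networks with full-size kernels, and named the omission of nonlinearities as the main simplification in their theory.

In this paper we find the high-frequency law for those ReLU networks, in a continuum model with Gaussian images. Write $\tau$ for the power spectrum of the images and $S$ for the mean squared sensitivity. Informally, Theorem~\ref{thm:main} says that
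\begin{equation}\label{eq:informal}
 S(\omega)\approx \Pi\,\tau(\omega)\,|\omega|^{-6}\qquad\text{on average over large annuli.}
\end{equation}
It assumes $0<\tau(\omega)=O(|\omega|^{-\alpha})$ with $\alpha>3/2$, a range that contains the exponent $\alpha\approx2$ of natural images. It applies to slightly noisy stochastic gradient descent (SGD), from a band-limited start or in a bounded steady state, and to non-degenerate stationary points. All layers are trained, the labels are arbitrary, and no limit of large width or depth is taken. We give a formula for $\Pi$ and a criterion for $\Pi>0$.

The mechanism is easy to describe. Let $w$ be a first-layer filter and $g$ the signal backpropagated to it. By the convolution theorem, the input gradient has Fourier coefficients $\overline{\hat w}\,\hat g$. Under weight decay, $w$ is a weighted sum of gradients, whose coefficients are $\hat g\,\overline{\hat x}$ for training images $x$. So $g$ enters twice, once in training and once at test time. The ReLU mask makes $g$ jump across the curves where the pre-activation vanishes. Porod's law \cite{porod} says that a planar function with jumps along curves has a power spectrum of order $|\omega|^{-3}$. Two such factors give \eqref{eq:informal}.

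Two difficulties separate this picture from a proof. First, the training masks are functions of the training images, so $\hat g$ and $\hat x$ could cancel or reinforce each other. We show that training smooths the pre-activations so much that the possible masks have too little entropy for this. Second, both $|\omega|^{-3}$ factors oscillate, so their averages cannot simply be multiplied. We prove a version of Porod's law that holds frequency by frequency at test time, although the size of the jump depends on the image through all later layers.

To our knowledge this is the first sharp decay law for the frequency sensitivity of a trained nonlinear CNN. We complement it in two ways:
\begin{itemize}
\item With no non-degeneracy assumption, every local minimizer obeys an averaged upper bound for $\sqrt S$ that is within half a power of \eqref{eq:informal} (Proposition~\ref{prop:all}).
\item The power law is caused by the kink of the ReLU. At stationary points, linear networks are sensitive to only finitely many frequencies, and a smooth first activation gives decay faster than every power (Proposition~\ref{prop:other}).
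\end{itemize}

\section{Related work}\label{sec:rw}

\textbf{Frequency sensitivity of CNNs}: Sensitivity to Fourier modes was measured in \cite{tsuzuku,yin,godfrey}, and Caro et al.\ \cite{caro} related it to kernel size. Smith et al.\ \cite{smith} studied the ReLU in frequency space as multiplication by a mask, a viewpoint we also take. Mehrpanah et al.\ \cite{mehrpanah} observed that input gradients of ReLU networks have heavier spectral tails than those of networks with smoothed activations, and explained this by a kernel argument. Theorem~\ref{thm:main} and Proposition~\ref{prop:other} establish such a separation, with an exact rate, in our setting.

\textbf{Implicit bias and representation cost}: Linear CNNs are analyzed in \cite{gunasekar,dai,jagadeesan,godfrey,pinson}. The closest nonlinear work is that of Wen and Jacot \cite{wen}. Under a rank condition, they show that most layers of a very deep, nearly norm-minimizing ReLU CNN with full-size kernels use few frequencies. Their results concern the hidden bottleneck and do not give a decay rate for input sensitivity. The effect of weight decay on the spectra of learned global filters has been studied empirically for Fourier neural operators \cite{george}.

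\textbf{Porod's law}: The law is due to Porod \cite{porod}. Its directional form, a sum of inverse curvatures, appears in \cite{ciccariello}. Scattering from thresholded Gaussian fields was considered by Berk \cite{berk}. The averaged form in Lemma~\ref{lem:porod} is classical, and a version for functions of bounded variation is in \cite{poliakovsky}. We also use a standard Kac--Rice argument \cite{azais}. What we add is the link to training and the control of the dependence between masks, amplitudes and images.

\section{The Fourier transform of a ReLU CNN}\label{sec:cnn}

Images live on the torus $\TT=\RR^2/\ZZ^2$. For $\omega\in\ZZ^2$ put $e_\omega(t)=e^{2\pi i\omega\cdot t}$, $\hat g(\omega)=\int g\,\overline{e_\omega}$ and $\jb\omega=\max(1,|\omega|)$. We write $\check g(t)=g(-t)$, $\|g\|_{H^s}^2=\sum\jb\omega^{2s}|\hat g(\omega)|^2$ and $\|g\|_\Lip=\|g\|_\infty+\|\nabla g\|_\infty$. Vectors and matrices carry the Euclidean norm. The letter $C$ denotes a constant that may change from line to line.

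Throughout, $\tau$ is an even function on $\ZZ^2$ with
\begin{equation}\label{eq:tau}
 0<\tau(\omega)\le C\jb\omega^{-\alpha}\qquad\text{for some }\alpha>3/2 .
\end{equation}
A \emph{Gaussian image} has coefficients $\hat x(\omega)=\sqrt{\tau(\omega)}\,\xi(\omega)$, where the $\xi(\omega)$ are the Fourier coefficients of real white noise, so that $\EE|\xi(\omega)|^2=1$. The image may be a distribution. However, $\hat x$ is almost surely bounded, so $w*x\in L^2$ for all $w\in L^2$.

A network of depth $L\ge2$, with finitely many channels $c$ in each layer, computes $h^0=x$ and
\[
 z^l_c=\sum_{c'}w^l_{cc'}*h^{l-1}_{c'}+b^l_c,\qquad h^l_c=\relu(z^l_c)\quad(1\le l<L),\qquad f(x)=\sum_c\int_\TT w^L_c\,h^{L-1}_c\in\RR^K .
\]
The input has one channel. The kernels are arbitrary $L^2$ functions, with $w^L_c$ taking values in $\RR^K$, and the biases are real numbers. Together they form a vector $\theta$ in a Hilbert space. This is the ``ConvActually'' architecture of \cite{godfrey}, with integrals in place of sums over pixels.

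Backpropagation defines the $\RR^K$-valued functions
\[
 u^{L-1}_c=w^L_c,\qquad g^l_c=\one_{\{z^l_c>0\}}\,u^l_c,\qquad u^{l-1}_{c'}=\sum_c\check w^l_{cc'}*g^l_c .
\]
For the first layer we drop the superscript and write $w_c,z_c,u_c,g_c$. The input gradient is $\sum_c\check w_c*g_c$. By dominated convergence, it gives the true directional derivatives whenever all pre-activations vanish only on null sets. The \emph{sensitivity} of a fixed network is
\begin{equation}\label{eq:S}
 S(\omega)=\EE_x\Big|\sum_c\overline{\hat w_c(\omega)}\,\hat g_c(\omega)\Big|^2 ,
\end{equation}
where $x$ is a fresh Gaussian image.

\begin{definition}
A network is \textbf{non-degenerate} if the following hold.
\begin{itemize}
\item[(N1)] No $w_c$ is zero, and $w_c$ is a scalar multiple of $w_{c'}(\cdot-y)$ only if $c=c'$ and $y=0$ in $\TT$.
\item[(N2)] For almost every Gaussian image, each $z^l_c$ with $l\ge2$ vanishes only on a null set.
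\end{itemize}
\end{definition}

We call $\{z_c=0\}$ the \emph{nodal curve} of channel $c$ and write $\kappa$ for its curvature. For a unit vector $\nu$ define
\begin{equation}\label{eq:B}
 B_c(\nu)=\EE_x\sum_t\frac{|u_c(t)|^2}{|\kappa(t)|}.
\end{equation}
The sum runs over the points $t$ of the nodal curve at which $\nabla z_c(t)$ is a nonzero multiple of $\nu$ and $\kappa(t)\neq0$. The next result is the test-time half of our law. All proofs are deferred to Appendix~\ref{sec:proofs}.

\begin{proposition}\label{prop:test}
Consider a non-degenerate network such that, for some $s>2$ and all $k\in\ZZ^2$ and $R\ge1$,
\begin{equation}\label{eq:H}
 \sum_\omega\jb\omega^{2s}\tau(\omega)|\hat w^1(\omega)|^2<\infty,\qquad|\hat w^2(k)|\le C\jb k^{-2},\qquad\sum_{|k|\ge R}|\hat w^2(k)|^2\le CR^{-3}.
\end{equation}
Then $z_c$ is almost surely $C^2$, the function $B_c$ is finite and continuous, and as $|\omega|\to\infty$,
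\[
 4\pi^2|\omega|^3S(\omega)=\sum_cB_c(\omega/|\omega|)\,|\hat w_c(\omega)|^2+o\big(|\hat w^1(\omega)|^2\big).
\]
\end{proposition}

We will see that training produces \eqref{eq:H}, so it is not an assumption of the main theorem.

\section{Regularized training in frequency space}\label{sec:train}

Let $x_1,\dots,x_N$ be training images. Let $\mathcal L$ be a $C^1$ function of the $N$ outputs, which may depend on arbitrary labels. For $\lambda>0$ the objective is
\begin{equation}\label{eq:obj}
 \mathcal L\big(f(x_1),\dots,f(x_N)\big)+\lambda\|\theta\|^2 .
\end{equation}
For $r\in\RR^K$, let $G(\theta;x,r)$ be the gradient of $r\cdot f(x)$ with respect to $\theta$, as computed by backpropagation. Its kernel components are
\begin{equation}\label{eq:grad}
 (r\cdot g^l_c)*\check h^{l-1}_{c'}\quad\text{for }w^l_{cc'}\ (l<L),\qquad r\,h^{L-1}_c\quad\text{for }w^L_c .
\end{equation}

\begin{definition}\label{def:sgd}
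Fix a step size $\eta$ with $q=1-2\eta\lambda\in(0,1)$, and any $\varsigma>0$. An \textbf{SGD run} is a random sequence $(\theta_j)_{j\le0}$ with
\[
 \theta_{j+1}=q\,\theta_j-\eta\sum_nG(\theta_j;x_n,r_{jn})+\zeta_{j+1}.
\]
The noise $\zeta_j$ is independent of the training set and of $(\theta_i,r_{in})_{i<j}$. It adds independent uniform variables on $[-\varsigma,\varsigma]$ to the biases, and to the five real Fourier coordinates of each $w_c$ with $|\omega|\le1$. We require $\|\theta_j\|$ and $|r_{jn}|$ to be bounded by a constant that is nonrandom given the training set. The run is of one of two kinds.
\begin{itemize}
\item A \emph{finite} run starts at $\theta_{j_0}=\theta_{\rm init}+\zeta_{j_0}$, where $\theta_{\rm init}$ is fixed and its kernels are trigonometric polynomials.
\item An \emph{infinite} run is defined for all $j\le0$.
\end{itemize}
\end{definition}

For ordinary SGD, $r_{jn}$ is the derivative of the minibatch loss with respect to $f(x_n)$, and boundedness is automatic in a finite run. Clipped gradients are also allowed. Any invariant law of the dynamics with bounded support defines an infinite run. No smoothness of the weights is assumed in that case.

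Call a function \emph{transversal} if it is $C^1$ and its gradient does not vanish on its zero set.

\begin{definition}\label{def:stat}
A \textbf{stationary point} of \eqref{eq:obj} is a solution of $2\lambda\theta=-\sum_nG(\theta;x_n,r_n)$, where $r_n$ is the derivative of $\mathcal L$ with respect to $f(x_n)$. It is \textbf{regular} if the network is non-degenerate and each $z_c$ is transversal on each training image.
\end{definition}

We now record how much error signal has crossed the nodal curves in each direction. Let $A_c(\theta;x,r)$ be the measure on the unit circle given by
\[
 \int\psi\,dA_c(\theta;x,r)=\int_{\{z_c=0\}}(r\cdot u_c)^2\,\psi\Big(\frac{\nabla z_c}{|\nabla z_c|}\Big)\,d\ell ,
\]
where $\ell$ is arc length. For an SGD run and for a stationary point, respectively, put
\begin{equation}\label{eq:A}
 A_c=\eta^2\sum_{j<0}q^{2(|j|-1)}\sum_nA_c(\theta_j;x_n,r_{jn}),\qquad A_c=\frac1{4\lambda^2}\sum_nA_c(\theta;x_n,r_n).
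\end{equation}
Channel $c$ is \emph{live} if $A_c$ is not carried by a single pair $\{\pm\nu\}$ and, in the trained network, $u_c\not\equiv0$ with positive probability over the test image. The first condition says that a nonzero error reached the channel at two nodal points with non-parallel normals. The second says that the channel still affects the output.

\begin{theorem}[Sensitivity law]\label{thm:main}
Assume \eqref{eq:tau}, and let the training images be independent Gaussian images. Let the trained network be either the last iterate $\theta_0$ of an SGD run or a regular stationary point. Then almost surely, for every $\epsilon>0$, as $R\to\infty$ through the integers,
\[
 \avg_{R\le|\omega|<(1+\epsilon)R}\ \frac{|\omega|^6\,S(\omega)}{\tau(\omega)}\ \longrightarrow\ \Pi:=\frac1{16\pi^5}\sum_c\int B_c\,dA_c<\infty .
\]
If some channel is live, then $\Pi>0$. For stationary points, one null set of training images serves for all depths, widths, labels, losses, values of $\lambda$ and regular stationary points.
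\end{theorem}

Appendix~\ref{sec:examples} gives a finite run and a local minimizer with $\Pi>0$. The theorem extends to any law of training images that is absolutely continuous with respect to the Gaussian one. For example, each $x_n$ may be a fixed band-limited picture plus a Gaussian image. The training half of the law describes the learned filters themselves.

\begin{proposition}\label{prop:filter}
In the setting of Theorem~\ref{thm:main}, the following hold almost surely. The trained network is non-degenerate and satisfies \eqref{eq:H}. Each $A_c$ is a finite measure. For every continuous $\phi$ with compact support in $\RR^2\setminus\{0\}$,
\begin{equation}\label{eq:filter}
 R\sum_\omega\phi(\omega/R)\,\frac{|\hat w_c(\omega)|^2}{\tau(\omega)}\ \longrightarrow\ \frac1{4\pi^2}\int\!\!\int_\RR\phi(v\nu)\,\frac{dv}{v^2}\,dA_c(\nu).
\end{equation}
\end{proposition}

\subsection{Arbitrary local minimizers}

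A slightly weaker upper bound needs neither regularity nor random training images. Put $\tau_N(\omega)=\sum_n|\hat x_n(\omega)|^2$. Test images remain Gaussian.

\begin{proposition}\label{prop:all}
Suppose that $\tau_N(\omega)\le C\jb\omega^{-a}$ for some $a>1$. At every local minimizer of \eqref{eq:obj}, $S$ vanishes wherever $\tau_N$ does, and
\[
 \avg_{R\le|\omega|<2R}\sqrt{S(\omega)/\tau_N(\omega)}=o(R^{-5/2}),
\]
with the convention $0/0=0$.
\end{proposition}

\section{Predictions}\label{sec:pred}

\subsection{Frequency sensitivity, depth and weight decay}

Suppose that Theorem~\ref{thm:main} applies and some channel is live. Hypothesis I then holds in an exact form: after division by $\tau$, the decay rate no longer depends on the data. If $\tau(\omega)\asymp|\omega|^{-\alpha}$, the root mean square sensitivity on an annulus of radius $R$ is of exact order $R^{-\alpha/2-3}$. For the spectrum of natural images this is $R^{-4}$.

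Depth and weight decay enter only through $\Pi$. Hypotheses II and III therefore fail if they are read as statements about the decay exponent. They may still describe the low-frequency profile and the constant. For a run that is stationary in time, \eqref{eq:A} gives
\[
 \EE A_c=\frac{\eta}{4\lambda(1-\eta\lambda)}\;\EE\sum_nA_c(\theta_{-1};x_n,r_{-1,n}),
\]
where the expectations are over the run. The prefactor is about $\eta/4\lambda$ for small steps, but the second factor also depends on $\lambda$.

\subsection{Sensitivity after training on high pass filtered data}

Godfrey et al.\ found that networks trained on filtered images stay sensitive to the removed frequencies, and they list nonlinearity among the possible causes. Proposition~\ref{prop:all} shows that, with full-size kernels, the ReLU alone cannot have this effect at a local minimizer.

\subsection{Impact of the activation function}

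For another activation, the mask in the definition of $g^l_c$ is replaced by the derivative of that activation.

\begin{proposition}\label{prop:other}
Suppose that $\tau_N(\omega)\le C\jb\omega^{-a}$ for some $a>1$, and consider any stationary point.
\begin{itemize}
\item[(i)] If all activations are the identity, then $S(\omega)=0$ for all but finitely many $\omega$.
\item[(ii)] If the first-layer ReLU is replaced by a $C^\infty$ Lipschitz function, then $S(\omega)=O(|\omega|^{-p})$ for every $p$.
\end{itemize}
\end{proposition}

Part (i) is the frequency selection familiar from the linear theory. Theorem~\ref{thm:main} shows that one live ReLU channel destroys it.

\section{Limitations and open questions}\label{sec:limits}

The law is asymptotic, and it is proved in the continuum. We give no rate of convergence and no experiments, so we do not claim that the exponent is visible on $32\times32$ images. For a finite run, the law concerns frequencies beyond the band of the initialization. Small kernels, pooling, normalization layers and adaptive optimizers are not covered. The Gaussian assumption on test images is used in an essential way.

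For SGD, non-degeneracy follows from the injected noise. For stationary points it is an assumption, and it excludes duplicated channels. We do not know whether typical global minimizers have transversal pre-activations, or whether irregular minimizers can use the half power left open by Proposition~\ref{prop:all}. We also do not know whether the exponent changes when $\alpha\le3/2$, where the possible masks may have enough entropy to correlate with the images.

\appendix

\section{Examples with a live channel}\label{sec:examples}

Take $K=1$ and write $\mathsf c_i(t)=\cos2\pi t_i$.

\textbf{SGD at any depth.} Initialize all kernels and biases after the first layer to the constant $1$. Initialize one first-layer channel so that $z_c=1+\mathsf c_1+\mathsf c_2$ on $x_1$, and choose a label that gives $x_1$ a nonzero error at the first step. Run any fixed positive number of steps with $\eta$ and $\varsigma$ small. The later kernels and biases stay positive, so $u_c>0$ for every input. The first nodal curve is a contractible loop, so $A_c$ has full support. The channel is live.

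\textbf{A regular local minimizer, for $\alpha>2$.} Take $L=2$ with one channel. Begin with the images $1$, $1+\mathsf c_1$, $1+\mathsf c_2$, the labels $1,1.01,1.01$ and the square loss. With the identity in place of the ReLU, the outputs have the form $v_0$, $v_0+v_1$, $v_0+v_2$. By the AM--GM inequality, the least value of $\|\theta\|^2$ that produces them is $\sqrt2|v_0|+4|v_1|+4|v_2|$. For small $\lambda$ the optimal $v$ is unique and close to $(1,0.01,0.01)$. The minimizers with $\hat w^2(0)>0$ form a compact set $\mathcal O$, consisting of the joint translates of
\[
 w^1=b+2\sqrt{v_1}\,\mathsf c_1+2\sqrt{v_2}\,\mathsf c_2,\qquad w^2=\sqrt2\,b+2\sqrt{v_1}\,\mathsf c_1+2\sqrt{v_2}\,\mathsf c_2,\qquad b=2^{-3/4}\sqrt{v_0}.
\]
On $\mathcal O$ the readout and the three pre-activations are positive. So the ReLU objective equals the linear one on a small closed $\delta$-neighborhood $\mathcal U$ of $\mathcal O$. The loss involves finitely many coordinates, so minimizing sequences in $\mathcal U$ approach $\mathcal O$.

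Now add the image $x_4=6(\mathsf c_1+\mathsf c_2)$ with the loss term $\epsilon(f(x_4)+1)^2$. On $\mathcal O$ its pre-activation is transversal, and its nodal curve is a contractible loop. Fix $a\in(2,\alpha)$ and perturb each $\hat x_n(\omega)$ by at most $\epsilon\jb\omega^{-a/2}$. Four Gaussian images have this form with positive probability.

The set $\mathcal U$ is weakly compact. The new objective is weakly lower semicontinuous, because $w\mapsto w*x_n$ is compact, so it has a minimizer in $\mathcal U$. As $\epsilon\to0$ the objectives converge uniformly on $\mathcal U$. Hence this minimizer approaches $\mathcal O$, and for small $\epsilon$ it is a local minimizer. By \eqref{eq:shrink} below, its pre-activations are bounded in $H^a$, so they approach those of $\mathcal O$ in $C^1$. Its readout $-\sum_nr_nh^1(x_n)/2\lambda$ is bounded in $\Lip$, so it approaches that of $\mathcal O$ uniformly. For small $\epsilon$ we obtain transversality, $w^2>0$ and $r_4>0$. Condition (N1) holds because $\hat w^1(\omega)\ne0$ for $|\omega|\le1$, and (N2) is vacuous. This is a regular stationary point with a live channel.

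\section{Proofs}\label{sec:proofs}

Besides textbook facts, we use the following results.
\begin{itemize}
\item \emph{Morse--Sard} \cite{depascale}. If $z\in W^{2,p}(\TT)$ with $p>2$, then almost every real number is a regular value of $z$. This applies to $z\in H^s$ with $s>2$.
\item \emph{Entropy} \cite{bs,kt}. In the supremum norm, the unit ball of $H^s(\TT)$ with $s>1$ has a $\delta$-net of log-cardinality $O(\delta^{-2/s})$. The unit ball of $\Lip$ has one of log-cardinality $O(\delta^{-2})$.
\item \emph{Bernstein's inequality} \cite{vershynin}. If the $X_i$ are independent, centered and uniformly sub-exponential, then $\PP(|\sum d_iX_i|>t)\le2\exp(-C^{-1}\min(t^2/\|d\|_2^2,\,t/\|d\|_\infty))$.
\item \emph{Gaussian supports} \cite{bogachev}. The support of a Gaussian measure on a separable Hilbert space is its mean plus the closure of its Cameron--Martin space.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:filter}}

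Fix $a$ and $s$ with $3/2<a<\min(\alpha,2)$ and $2<s<a+1/2$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:data}
 |\xi_n(\omega)|^2\le C\log(2+|\omega|),\qquad\text{and hence}\qquad|\hat x_n(\omega)|^2\le C\jb\omega^{-a}.
\end{equation}
Write $\delta_yg=g(\cdot+y)-g$ for $y\in\RR^2$. Its Fourier coefficients are $(e_\omega(y)-1)\hat g(\omega)$, so
\begin{equation}\label{eq:diff}
 \sum_{|\omega|\ge R}|\hat g(\omega)|^2\le C\avg_{|y|\le1/R}\|\delta_yg\|_2^2,\qquad|\hat g(\omega)|\le\|\delta_{\omega/(2|\omega|^2)}\,g\|_1\quad(\omega\ne0).
\end{equation}
Let $\mar(z)=\sup_{\epsilon>0}|\{|z|\le\epsilon\}|/\epsilon$. This is finite for transversal $z$. For $M\ge1$ define
\[
 \mathcal Z_M=\{z:\|z\|_{H^s}\le M,\ \mar(z)\le M\},\qquad\mathcal G_M=\{u\one_{\{z>0\}}:\|u\|_\Lip\le M,\ z\in\mathcal Z_M\}.
\]
The mask $\chi=\one_{\{z>0\}}$ satisfies
\begin{equation}\label{eq:mask}
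 \|\delta_y\chi\|_1\le\mar(z)\,\|\nabla z\|_\infty\,|y| .
\end{equation}
So each $g\in\mathcal G_M$ has $\|\delta_yg\|_1\le CM^3|y|$ and $\|\delta_yg\|_2^2\le CM^4|y|$. By \eqref{eq:diff},
\begin{equation}\label{eq:G}
 |\hat g(\omega)|\le CM^3\jb\omega^{-1},\qquad\sum_{|\omega|\ge R}|\hat g(\omega)|^2\le CM^4/R .
\end{equation}
Let $z\in\mathcal Z_M$ and $h=\relu(z)$. The same bounds hold for $\nabla h=\chi\nabla z$, because $\nabla z$ has norm at most $CM$ in $L^\infty\cap H^1$. Thus
\begin{equation}\label{eq:h}
 |\hat h(k)|\le CM^3\jb k^{-2},\qquad\sum_{|k|\ge R}|\hat h(k)|^2\le CM^4R^{-3}.
\end{equation}

\begin{lemma}[Training smooths the pre-activations]\label{lem:structure}
Fix a training set satisfying \eqref{eq:data}. At every regular stationary point, and almost surely at the end of an SGD run, the network is non-degenerate and satisfies \eqref{eq:H}. Moreover
\begin{equation}\label{eq:series}
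 w_c=p_c-\sum_{i\ge1}\beta_i\sum_ng_{inc}*\check x_n,\qquad g_{inc}=u_{inc}\one_{\{z_{inc}>0\}},
\end{equation}
where $p_c$ is a trigonometric polynomial, $\|u_{inc}\|_\Lip\le Ci^2$, and $z_{inc}\in\mathcal Z_{Ci^2}$ is transversal. For $i\ne i'$, the nodal curves of $z_{inc}$ and $z_{i'nc}$ meet in a set of length zero.

For SGD, $\beta_i=\eta q^{i-1}$, and $z_{inc}$ and $u_{inc}$ are $z_c$ and $r_{-i,n}\cdot u_c$ evaluated at $(\theta_{-i},x_n)$. For a stationary point only $i=1$ occurs, $\beta_1=1/2\lambda$, and they are $z_c$ and $r_n\cdot u_c$ evaluated at $(\theta,x_n)$.
\end{lemma}

\begin{proof}
\emph{Stationary points.} Equation \eqref{eq:series} follows from \eqref{eq:grad}. On training images $h^1$ is Lipschitz. Convolution with an $L^1$ function preserves this property, so $w^2$ is Lipschitz by \eqref{eq:grad}, and then so is $u_c$. By \eqref{eq:mask} and \eqref{eq:diff}, $g_{1nc}\in H^{s-a}$, since $s-a<1/2$. Convolving twice with images gains $a$ derivatives by \eqref{eq:data}, so $z_{1nc}\in H^s$.

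\emph{SGD.} Write $z_j,h_j,u_j,g_j$ for the first-layer quantities at time $j$, with norms maximized over channels and training images. The forward and backward signals of all layers are bounded in $L^2$ by a nonrandom constant. Unrolling the recursion writes each kernel at time $j$ as a geometric series of earlier gradients, plus a trigonometric polynomial of bounded degree and size. In an infinite run the remainder $q^i\theta_{j-i}$ tends to zero. From \eqref{eq:grad} and \eqref{eq:data} we get, for $\sigma\ge0$ and for $Y=L^\infty\cap H^1$ or $Y=\Lip$,
\begin{equation}\label{eq:boot}
 \|z_j\|_{H^{\sigma+a}}\le C+C\sum_{i\ge1}q^i\|g_{j-i}\|_{H^\sigma},\qquad\|u_j\|_Y\le C\|w_j^2\|_Y\le C+C\sum_{i\ge1}q^i\|h_{j-i}\|_Y .
\end{equation}
Take $\sigma=0$. Since $a>1$, the functions $z_j$, $h_j$ and then $u_j$ are bounded in $L^\infty\cap H^1$ by a nonrandom constant.

Write one pre-activation at time $j$ as $z=\tilde z+\zeta$, where $\zeta$ is the noise just added to its bias. Then $\zeta$ is independent of $\tilde z$ and of the past. Given $\tilde z$, the mask differs at $t$ and $t+y$ with probability at most $|\delta_y\tilde z(t)|/2\varsigma$. Hence $\EE\|\delta_yg_j\|_2^2\le C|y|$ for $|y|\le1$, and \eqref{eq:diff} gives $\EE\|g_j\|_{H^{s-a}}\le C$. A second use of \eqref{eq:boot} gives $\EE\|z_j\|_{H^s}\le C$, and then $\EE\|u_j\|_\Lip\le C$.

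Next, $\mar(z)$ is twice the Hardy--Littlewood maximal function of the distribution of the values of $\tilde z$, evaluated at $-\zeta$. The weak type inequality gives $\PP(\mar(z)>M)\le C/M$. Markov's inequality and the Borel--Cantelli lemma now give the bounds $Ci^2$, with a random $C$. The Morse--Sard theorem for $\tilde z$ gives transversality. If $\Gamma$ is an earlier nodal curve, then $\Gamma\cap\{\tilde z=-\zeta\}$ has positive length for only countably many $\zeta$. This proves the claim about intersections.

Because of the last noise step, almost surely $\hat w_c(\omega)\ne0$ for $|\omega|\le1$, and the ratios $|\hat w_c(1,0)/\hat w_c(0)|$ are distinct for distinct channels. This implies (N1). For a fixed test image, $z^l_c-b^l_c$ has only countably many level sets of positive measure, and it is independent of the last noise in $b^l_c$. Fubini's theorem gives (N2).

\emph{Both cases.} By \eqref{eq:G}, the series $\sum_i\beta_ig_{inc}$ converges in $H^{s-a}$. Together with \eqref{eq:series}, \eqref{eq:data} and \eqref{eq:tau}, this gives the first condition in \eqref{eq:H}. For large $k$, \eqref{eq:grad} gives $|\hat w^2(k)|\le C\sum_{i,n,c}\beta_i|\widehat{\relu(z_{inc})}(k)|$. The other two conditions follow from \eqref{eq:h} and Minkowski's inequality.
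\end{proof}

In the next two lemmas, $\phi$ is real, even and smooth, with compact support in $\RR^2\setminus\{0\}$. Its Fourier transform $\Phi$ has integral zero. The identity $2\pi^2|b|=\int_\RR(1-\cos2\pi vb)\,v^{-2}dv$ therefore gives, for every $X\in\RR^2$,
\begin{equation}\label{eq:abs}
 -\frac12\int_{\RR^2}\Phi(y)\,|y\cdot X|\,dy=\frac1{4\pi^2}\int_\RR\phi(vX)\,\frac{dv}{v^2}.
\end{equation}
Put $Q_R(g,g')=R\sum_\omega\phi(\omega/R)\,\hat g(\omega)\overline{\hat g'(\omega)}$.

\begin{lemma}[Averaged Porod law]\label{lem:porod}
Let $g=u\one_{\{z>0\}}$ and $g'=u'\one_{\{z'>0\}}$, with $u,u'$ Lipschitz and $z,z'$ transversal. Let $\Gamma,\Gamma'$ be the nodal curves, and let $\nu$ be the unit normal of $\Gamma$. Then
\[
 Q_R(g,g)\to\frac1{4\pi^2}\int_\Gamma u^2\int_\RR\phi(v\nu)\,\frac{dv}{v^2}\,d\ell .
\]
If $\ell(\Gamma\cap\Gamma')=0$, then $Q_R(g,g')\to0$.
\end{lemma}

\begin{proof}
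By Parseval's identity, $Q_R(g,g')=-\frac12\int\Phi(y)\,R\langle\delta_{y/R}g,\delta_{y/R}g'\rangle\,dy$. By \eqref{eq:mask} the integrand is at most $C|y||\Phi(y)|$, so we may pass to the limit for each fixed $y$.

Up to exchanging coordinates, $\Gamma$ is locally a $C^1$ graph $t_2=F(t_1)$. The strip between it and its translate has height $|y_2-F'(t_1)y_1|/R+o(1/R)$. So the measures $R|\delta_{y/R}\chi|\,dt$ converge weakly to $|y\cdot\nu|\,d\ell$ on $\Gamma$. Since $\delta_{y/R}g=u\,\delta_{y/R}\chi+O(1/R)$, we get $R\|\delta_{y/R}g\|_2^2\to\int_\Gamma u^2|y\cdot\nu|\,d\ell$. Now apply \eqref{eq:abs}.

For the second claim, let $U$ be a closed neighborhood of $\Gamma'$. For large $R$, $\delta_{y/R}\chi'$ vanishes outside $U$. The Cauchy--Schwarz inequality gives $\limsup R|\langle\delta_{y/R}g,\delta_{y/R}g'\rangle|\le C\ell(\Gamma\cap U)^{1/2}$. Let $U$ shrink to $\Gamma'$.
\end{proof}

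\begin{lemma}[Masks cannot correlate with the images]\label{lem:decouple}
For $n,n'\le N$ put
\[
 D_R(g,g')=R\sum_\omega\phi(\omega/R)\,\hat g(\omega)\overline{\hat g'(\omega)}\,\big(\overline{\xi_n(\omega)}\xi_{n'}(\omega)-\one_{n=n'}\big).
\]
Almost surely, $\sup\{|D_R(g,g')|:g,g'\in\mathcal G_{\log R}\}\to0$ as $R\to\infty$ through the integers.
\end{lemma}

\begin{proof}
Let $M=\log R$. Since $s>2$, there is $\epsilon\in(0,1/5)$ with $2(1+2\epsilon)/s<1-3\epsilon$. In the supremum norm, choose an $R^{-1-2\epsilon}$-net inside $\mathcal Z_M$ and an $R^{-\epsilon}$-net inside the $\Lip$ ball of radius $M$. By the entropy bounds, the resulting finite subset of $\mathcal G_M$ has log-cardinality $o(R^{1-3\epsilon})$.

Fix $g,g'$ in this subset. After grouping $\omega$ with $-\omega$, $D_R(g,g')$ is a linear combination of independent centered sub-exponential variables. By \eqref{eq:G}, its coefficients $d$ satisfy $\|d\|_\infty\le CM^6/R$ and $\|d\|_1\le CM^4$, so $\|d\|_2^2\le CM^{10}/R$. For large $R$, Bernstein's inequality gives $\PP(|D_R|>R^{-\epsilon})\le C\exp(-R^{1-3\epsilon})$. By a union bound and the Borel--Cantelli lemma, almost surely $|D_R|\le R^{-\epsilon}$ on the whole subset for all large $R$.

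Now let $g=u\chi\in\mathcal G_M$, and let $g_0=u_0\chi_0$ be its approximation from the nets. Write
\[
 g-g_0=u(\chi-\chi_0)+(u-u_0)\chi_0 .
\]
Since $\mar(z)\le M$, the first term has squared $L^2$ norm at most $M^3R^{-1-2\epsilon}$. By \eqref{eq:mask}, the second satisfies $\|\delta_y((u-u_0)\chi_0)\|_2^2\le CM^2(R^{-2\epsilon}|y|+|y|^2)$. By \eqref{eq:diff},
\[
 R\sum_\omega|\phi(\omega/R)|\,|\hat g(\omega)-\hat g_0(\omega)|^2\le CM^3R^{-2\epsilon}.
\]
By \eqref{eq:data}, \eqref{eq:G} and the Cauchy--Schwarz inequality, replacing $g$ and $g'$ by their approximations changes $D_R$ by at most $CM^5R^{-\epsilon}$. This tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
Lemma~\ref{lem:structure} gives non-degeneracy and \eqref{eq:H}. Both sides of \eqref{eq:filter} integrate $\phi$ against even positive measures. It therefore suffices to treat a countable dense family of smooth even $\phi\ge0$, and we work on the event where \eqref{eq:data} and Lemma~\ref{lem:decouple} hold for this family. This event depends only on the images.

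For large $\omega$, \eqref{eq:series} gives $\hat w_c/\sqrt\tau=-\sum_{i,n}\beta_i\,\hat g_{inc}\,\overline{\xi_n}$. Split the sum at $I=(\log R)^{1/3}$. In the seminorm $(R\sum_\omega\phi(\omega/R)|\cdot|^2)^{1/2}$, the part with $i>I$ is at most $C\sqrt{\log R}\sum_{i>I}\beta_ii^4$, by \eqref{eq:data} and \eqref{eq:G}. This tends to zero.

For $i\le I$ and large $R$ we have $g_{inc}\in\mathcal G_{\log R}$. By Lemma~\ref{lem:decouple} and $\sum\beta_i<\infty$, the squared seminorm of the remaining part is
\[
 \sum_n\sum_{i,i'\le I}\beta_i\beta_{i'}\,Q_R(g_{inc},g_{i'nc})+o(1).
\]
By \eqref{eq:G}, $|Q_R(g_{inc},g_{i'nc})|\le C(ii')^4$, so we may take the limit term by term. By Lemma~\ref{lem:porod}, the terms with $i\ne i'$ tend to zero and the others sum to the right side of \eqref{eq:filter}. The same bound shows that this sum is finite, so $A_c$ is finite.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

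The network is now fixed, and the only randomness is the test image. The vector $Z=(z_c)_c$ is a stationary Gaussian element of $\mathcal H=\bigoplus_cL^2(\TT)$. Expanding $x$ in sines and cosines gives
\[
 Z=b^1+\sum_j\gamma_j\psi_j,\qquad\sum_j\jb{k_j}^{2s}\|\psi_j\|^2<\infty .
\]
Here the $\gamma_j$ are independent standard normal variables, and the $\psi_j\in\mathcal H$ are nonzero orthogonal sinusoids with frequencies $\pm k_j$.

It follows that the correlations $\rho_{cc'}(y)$ of $z_c(t+y)$ and $z_{c'}(t)$ are $C^4$. Also, $(1-\Delta)^{s/2}Z(t)$ is Gaussian with finite variance independent of $t$. Thus $Z$ lies almost surely in the separable Sobolev space $\mathcal X=H^{s,p}$, for every $p<\infty$. We fix $p$ so large that elements of $\mathcal X$ have H\"older continuous second derivatives.

Since $\tau>0$, (N1) gives $|\rho_{cc'}(y)|<1$ unless $c=c'$ and $y=0$. It also shows that $\nabla z_c(t)$ has invertible covariance, since otherwise $w_c$ would be constant along some direction. By stationarity, $\nabla z_c(t)$ is independent of $z_c(t)$.

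For a nonrandom $C^4$ function $m=(m_c)$, let $\chi^m_c=\one_{\{z_c+m_c>0\}}$. Let $p^m_{c,t}$ be the joint density of the value and gradient of $z_c+m_c$ at $t$. We omit $m$ when it is zero. In this subsection all limits are taken as $|\omega|\to\infty$ with $\omega/|\omega|\to\nu$.

\begin{lemma}[Pointwise Porod law]\label{lem:gauss}
For fixed $m$ and $k,k'\in\ZZ^2$,
\[
 4\pi^2|\omega|^3\,\EE\big[\hat\chi^m_c(\omega-k)\overline{\hat\chi^m_{c'}(\omega-k')}\big]\to\one_{c=c'}\int_\TT e_{k-k'}(t)\int_\RR v^2p^m_{c,t}(0,v\nu)\,dv\,dt .
\]
Moreover $\EE|\hat\chi^m_c(\omega)|^2\le C\jb\omega^{-3}$, uniformly over $\|m\|_{C^4}\le1$.
\end{lemma}

\begin{proof}
Both sides are unchanged when a channel is multiplied by a positive number. So we may assume that $Y_c=z_c+m_c$ has unit variance, and we absorb the bias into $m_c$. Let $P_t(y)=\PP(Y_c(t+y)>0,\ Y_{c'}(t)>0)$. The expectation in the statement equals $\int e_{k-k'}(t)\hat P_t(\omega-k)\,dt$. It suffices to bound $|\omega|^3\hat P_t(\omega)$ uniformly and to find its limit for each $t$.

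A bivariate normal orthant probability is a smooth function of the means and of the correlation $\rho$, as long as $|\rho|<1$. If $c\ne c'$, then $P_t$ is $C^4$, so $\hat P_t(\omega)=O(|\omega|^{-4})$. If $c=c'$, then $P_t$ is $C^4$ away from $y=0$.

Near $y=0$, drop the index $c$ and put $\sigma_\pm=\sqrt{(1\pm\rho(y))/2}$ and $m_\pm=(m(t+y)\pm m(t))/2$. The two values of $Y$ are $m_++\sigma_+U\pm(m_-+\sigma_-U')$, with $U,U'$ independent standard normal variables. Let $\mathsf N$ be the standard normal distribution function. Then
\[
 P_t(y)=\EE\,\mathsf N\Big(\frac{m_+-|m_-+\sigma_-U'|}{\sigma_+}\Big)=\mathsf N\Big(\frac{m_+}{\sigma_+}\Big)-W(y),
\]
where
\[
 W(y)=\frac{\sigma_-}{\sigma_+}\int_\RR\int_0^1|v|\;\mathsf N'\Big(\frac{m_+-\vartheta\sigma_-|v|}{\sigma_+}\Big)\,\mathsf N'\Big(v-\frac{m_-}{\sigma_-}\Big)\,d\vartheta\,dv .
\]
The term $\mathsf N(m_+/\sigma_+)$ is $C^4$. The quotient $W/\sigma_-$ is a smooth function of $(m_+,\sigma_+,\sigma_-,m_-/\sigma_-)$.

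Let $\Lambda$ be the covariance of $\nabla Y(t)$. As $\epsilon\to0$, the following limits hold in $C^4$ on the annulus $1/2\le|y|\le2$:
\[
 \frac{\sigma_-(\epsilon y)}{\epsilon}\to\tfrac12\sqrt{y^T\Lambda y},\qquad\frac{m_-(\epsilon y)}\epsilon\to\tfrac12\,y\cdot\nabla m(t),\qquad\sigma_+(\epsilon y)\to1,\qquad m_+(\epsilon y)\to m(t).
\]
Hence, in the same sense,
\[
 W(\epsilon y)/\epsilon\to W_0(y):=\tfrac12\,\mathsf N'(m(t))\,\EE|y\cdot\nabla Y(t)| .
\]
The $C^4$ norms involved are bounded uniformly in $t$, in small $\epsilon$, and in $m$ in bounded subsets of $C^4$.

Multiply $W$ by a smooth cutoff that equals $1$ near the origin, so that $P_t+W$ is $C^4$ on $\TT$. Take a smooth partition of unity $\sum_{j\in\ZZ}\varpi(2^{-j}y)=1$ with $\varpi$ supported in the annulus. With $\epsilon_j=2^j/|\omega|$,
\[
 |\omega|^3\hat W(\omega)=\sum_{j\in\ZZ}2^{3j}\int\frac{W(\epsilon_jy)}{\epsilon_j}\,\varpi(y)\,e^{-2\pi i2^jy\cdot\omega/|\omega|}\,dy .
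\]
Four integrations by parts bound the $j$th term by $C\min(2^{3j},2^{-j})$. This proves the uniform bound. By dominated convergence, the sum tends to the value at $\nu$ of the distributional Fourier transform $\hat W_0$, which is continuous away from the origin.

Apply \eqref{eq:abs} with $X=\nabla Y(t)$, which has a density $p_X$, and take expectations. This gives
\[
 -4\pi^2\hat W_0(\nu)=\mathsf N'(m(t))\int_\RR p_X(\nu/v)\,\frac{dv}{v^4}=\mathsf N'(m(t))\int_\RR v^2p_X(v\nu)\,dv .
\]
Finally, $\mathsf N'(m(t))\,p_X(v\nu)=p^m_{c,t}(0,v\nu)$.
\end{proof}

To include the amplitude $u_c$, define a finite measure on $\TT\times\mathcal H$ by Gaussian regression:
\begin{equation}\label{eq:mu}
 \int F\,d\mu_{c,\nu}=\int_\TT\int_\RR v^2p_{c,t}(0,v\nu)\,\EE\big[F(t,Z)\,\big|\,z_c(t)=0,\ \nabla z_c(t)=v\nu\big]\,dv\,dt .
\end{equation}

\begin{lemma}\label{lem:rice}
For Borel $F\ge0$ we have $\int F\,d\mu_{c,\nu}=\EE\sum_tF(t,Z)/|\kappa(t)|$, with the sum as in \eqref{eq:B}. In particular, if $\PP(Z\in\mathcal N)=0$, then $\mu_{c,\nu}(\TT\times\mathcal N)=0$.
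\end{lemma}

\begin{proof}
Let $\partial_\perp$ be the derivative along a unit vector $\nu^\perp$ orthogonal to $\nu$. Put $V=(z_c,\partial_\perp z_c)$ and $\mathcal J=|\det DV|$, and let $p_V$ be the density of $V(t)$. By the area formula, for almost every $y\in\RR^2$,
\begin{equation}\label{eq:rice}
 \EE\sum_{V(t)=y}F_1(t,Z)=\int_\TT p_V(y)\,\EE[F_1(t,Z)\mathcal J(t)\mid V(t)=y]\,dt .
\end{equation}
Suppose that $F_1$ is bounded and continuous on $\TT\times\mathcal X$, and vanishes unless $\mathcal J(t)\ge\delta$ and $\|Z\|_{\mathcal X}\le1/\delta$. By the inverse function theorem, the contributing solutions are uniformly separated and move continuously with $y$. So the left side is continuous in $y$. The right side is continuous by the regression formula. Thus \eqref{eq:rice} holds at $y=0$. As an identity of measures, it extends to all Borel $F_1\ge0$ that vanish where $\mathcal J=0$.

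Where $V=0$ we have $\mathcal J=|\partial_\nu z_c\,\partial_\perp^2z_c|$, which equals $(\partial_\nu z_c)^2|\kappa|$ when it is nonzero. Take $F_1=\one_{\{\mathcal J>0\}}F/|\kappa|$. It remains to show that $\mathcal J(t)>0$ almost surely given $V(t)=0$. The factor $\partial_\nu z_c(t)$ has positive conditional variance. The factor $\partial_\perp^2z_c(t)$ is independent of $\nabla z_c(t)$. So its conditional variance vanishes only if it is a multiple of $z_c(t)-b^1_c$, that is, if $|\omega\cdot\nu^\perp|$ equals a constant $d$ on the support of $\hat w_c$. If $d=0$, then $w_c$ is constant along $\nu^\perp$. If $d>0$, then $w_c(\cdot+\nu^\perp/2d)=-w_c$. Both contradict (N1).
\end{proof}

\begin{lemma}\label{lem:weak}
Let $F$ be a bounded Borel function on $\mathcal H$ that is continuous at $\PP$-almost every $Z$. Then
\[
 4\pi^2|\omega|^3\,\EE\big[F(Z)\,\hat\chi_c(\omega-k)\overline{\hat\chi_{c'}(\omega-k')}\big]\to\one_{c=c'}\int F(Z)\,e_{k-k'}(t)\,d\mu_{c,\nu}.
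\]
\end{lemma}

\begin{proof}
Given finitely many complex numbers $d_{ck}$, consider the positive measures
\[
 \pi_\omega(dZ)=4\pi^2|\omega|^3\Big|\sum_{c,k}d_{ck}\hat\chi_c(\omega-k)\Big|^2\PP(dZ).
\]
Let $\pi_\infty$ be the $Z$-marginal of $\sum_c|\sum_kd_{ck}e_k(t)|^2\mu_{c,\nu}$. By Lemma~\ref{lem:rice}, $F$ is continuous $\pi_\infty$-almost everywhere. By polarization and the portmanteau theorem, it suffices to show that $\pi_\omega\to\pi_\infty$ weakly on $\mathcal H$.

Weighting $\PP$ by $\exp\sum_{j\le J}(\epsilon_j\gamma_j-\epsilon_j^2/2)$ shifts $Z$ by $m=\sum_{j\le J}\epsilon_j\psi_j$. In \eqref{eq:mu}, the same weight turns $p_{c,t}$ into $p^m_{c,t}$. So Lemma~\ref{lem:gauss} says that the Laplace transform of $(\gamma_1,\dots,\gamma_J)$ under $\pi_\omega$ converges everywhere to that under $\pi_\infty$. Hence these finite-dimensional marginals converge weakly.

For the remaining coordinates, take $\epsilon_j=\min(1,1/\|\psi_j\|_{C^4})$. Use $\epsilon_j^2\gamma_j^2\le e^{\epsilon_j\gamma_j}+e^{-\epsilon_j\gamma_j}$ and the uniform bound of Lemma~\ref{lem:gauss} with $m=\pm\epsilon_j\psi_j$. This gives $\int\gamma_j^2\,d\pi_\omega\le C\epsilon_j^{-2}$, and therefore
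\[
 \sup_\omega\int\Big\|\sum_{j>J}\gamma_j\psi_j\Big\|^2d\pi_\omega\le C\sum_{j>J}\big(\|\psi_j\|^2+\jb{k_j}^8\|\psi_j\|^4\big).
\]
The right side tends to zero as $J\to\infty$, because $\sum_j\jb{k_j}^4\|\psi_j\|^2<\infty$. The measure $\pi_\infty$ is also carried by $b^1+\overline{\operatorname{span}}\{\psi_j\}$. So integrals of bounded Lipschitz functions converge, which is weak convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Regard $u_c$ as a function of $Z\in\mathcal H$. The backward signals are bounded in $L^2$ whatever the masks are. So $|\hat u_c(k)|\le\mathcal E(k):=C|\hat w^2(k)|$ for every $Z$. By \eqref{eq:H} and the Cauchy--Schwarz inequality on dyadic annuli, $\sum_k\mathcal E(k)<\infty$. Also
\begin{equation}\label{eq:far}
 \sum_{|k|>|\omega|/2}\mathcal E(k)\,\jb{\omega-k}^{-3/2}\le C|\omega|^{-7/4}.
\end{equation}
To see this, use $\mathcal E(k)\le C|\omega|^{-2}$ when $|\omega-k|\le|\omega|^{1/2}$. For the other terms, use the Cauchy--Schwarz inequality and the last bound in \eqref{eq:H}.

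The later pre-activations depend continuously on $Z$ in the supremum norm. At a point $Z$ where their zero sets are null, the later masks are continuous in measure, and so the backward signals $u^l_c$ are continuous in $L^2$. By (N2), each $\hat u_c(k)$ is continuous at $\PP$-almost every $Z$.

Now write $\hat g_c(\omega)=\sum_k\hat u_c(k)\hat\chi_c(\omega-k)$. By Minkowski's inequality, Lemma~\ref{lem:gauss} and \eqref{eq:far}, the terms with $|k|>J$ have total $L^2(\PP)$ norm at most
\[
 C|\omega|^{-3/2}\sum_{|k|>J}\mathcal E(k)+C|\omega|^{-7/4}.
\]
For the terms with $|k|,|k'|\le J$, apply Lemma~\ref{lem:weak} with $F=\hat u_c(k)\cdot\overline{\hat u_{c'}(k')}$. Letting $J\to\infty$ and using Lemma~\ref{lem:rice}, we obtain
\[
 4\pi^2|\omega|^3\,\EE\big[\hat g_c(\omega)\cdot\overline{\hat g_{c'}(\omega)}\big]\to\one_{c=c'}\int|u_c(t)|^2\,d\mu_{c,\nu}=\one_{c=c'}B_c(\nu)<\infty .
\]
This holds for every $\nu$ and along every sequence with $|\omega|\to\infty$ and $\omega/|\omega|\to\nu$. A diagonal argument shows that $B_c$ is continuous, and compactness of the circle makes the convergence uniform. Expanding the square in \eqref{eq:S} finishes the proof.
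\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:filter}, the trained network satisfies the hypotheses of Proposition~\ref{prop:test}. The limit measure in \eqref{eq:filter} gives no mass to circles about the origin. So \eqref{eq:filter} also holds for $\phi(y)=|y|^3B_c(y/|y|)\one_{\{1\le|y|<1+\epsilon\}}$. As $B_c$ is even, this gives
\[
 R^{-2}\sum_{R\le|\omega|<(1+\epsilon)R}|\omega|^3B_c\Big(\frac\omega{|\omega|}\Big)\frac{|\hat w_c(\omega)|^2}{\tau(\omega)}\to\frac1{2\pi^2}\int_1^{1+\epsilon}v\,dv\int B_c\,dA_c .
\]
The same formula with $B_c$ replaced by $1$ shows that the error term in Proposition~\ref{prop:test} is negligible. The annulus contains $(2\pi+o(1))R^2\int_1^{1+\epsilon}v\,dv$ lattice points. Dividing by this number and by $4\pi^2$ gives the limit $\Pi$. For stationary points, the only exceptional events were those of \eqref{eq:data} and Lemma~\ref{lem:decouple}, which involve only the images.

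Now let $c$ be live. Since $A_c\ne0$, it suffices to show that $B_c(\nu)>0$ for every $\nu$. Let $\mathcal V$ be the closed span of the $\psi_j$ in $\mathcal H$. By liveness, the continuity shown above and $\sum\mathcal E(k)<\infty$, there is a point of $\TT\times(b^1+\mathcal V)$ at which $(t,Z)\mapsto u_c(t)$ is continuous and nonzero. So it is enough to show that each conditional law in \eqref{eq:mu} has support $b^1+\mathcal V$.

The Cameron--Martin space of such a law contains every finite combination $\psi$ of the $\psi_j$ whose $c$th component has zero value and zero gradient at $t$. Suppose that these combinations are not dense in $\mathcal V$. Then a nonzero bounded functional on $\mathcal V$ annihilates them. On the span of the $\psi_j$, it must be $v_0$ times the value plus $v\in\RR^2$ dotted with the gradient, where $(v_0,v)\ne0$. Its squared norm is
\[
 \sum_{\omega:\ \hat w^1(\omega)\ne0}|v_0+2\pi i\,v\cdot\omega|^2\,\frac{|\hat w_c(\omega)|^2}{|\hat w^1(\omega)|^2}<\infty .
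\]
If $v\neq0$, it follows that $|\hat w_c(\omega)|^2=o(|\hat w^1(\omega)|^2)$ in every closed cone that meets the line $v^\perp$ only at the origin. If $v=0$, this holds in the whole plane. Applying \eqref{eq:filter} to all channels, we see that $A_c$ is carried by the two unit vectors in $v^\perp$, or is zero. This contradicts liveness. \qed

\subsection{Proofs of Propositions~\ref{prop:all} and \ref{prop:other}}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Fix $l<L$ and put $T_l(\omega)=\sum_n|\widehat{h^{l-1}(x_n)}(\omega)|^2$, so that $T_1=\tau_N$. With the later weights fixed, the loss is a locally Lipschitz function of $(z^l(x_n))_n\in L^2$. Let $\phi\ge0$ be even and finitely supported on $\ZZ^2$, and replace $\hat w^l$ by $(1-\epsilon\phi)\hat w^l$. Letting $\epsilon\downarrow0$, local minimality gives
\[
 2\lambda\sum_\omega\phi\,|\hat w^l|^2\le C\Big(\sum_\omega\phi^2|\hat w^l|^2T_l\Big)^{1/2}.
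\]
So $\hat w^l$ vanishes wherever $T_l$ does. For $l=1$ this proves the first claim. Taking $\phi=1/T_l$ on finite symmetric subsets of $\{T_l>0\}$ gives
\begin{equation}\label{eq:shrink}
 \sum_\omega|\hat w^l(\omega)|^2/T_l(\omega)\le(C/2\lambda)^2 .
\end{equation}

With $l=1$, this shows that $z_c(x_n)\in H^a$, so $h^1(x_n)\in L^\infty\cap H^1$. If $L=2$, the objective is differentiable in the readout, so $w^2=-\sum_nr_nh^1(x_n)/2\lambda\in L^\infty\cap H^1$. If $L\ge3$, then \eqref{eq:shrink} with $l=2$ gives $|\hat w^2|^2\le CT_2$, so $w^2\in H^1$. In both cases $u_c$ is bounded in $L^\infty\cap H^1$, uniformly over inputs.

Let $w_c\ne0$. By \eqref{eq:shrink} and $\alpha+a>2$, we have $\sum|\omega|^2\tau|\hat w_c|^2<\infty$. So on test images the correlation of $z_c$ satisfies $1-\rho(y)\le C|y|^2$. In the notation of Lemma~\ref{lem:gauss}, the mask can differ at $t$ and $t+y$ only if $|m_++\sigma_+U|\le\sigma_-|U'|$. This event has probability at most $C|y|$. Hence $\EE\|\delta_yg_c\|_2^2\le C|y|$, and \eqref{eq:diff} gives $\sum_{|\omega|\ge R}\EE|\hat g_c(\omega)|^2\le C/R$.

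Finally, $\sqrt S\le\sum_c|\hat w_c|\,(\EE|\hat g_c|^2)^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:shrink},
\[
 \sum_{|\omega|\ge R}\sqrt{S/\tau_N}\le CR^{-1/2}\Big(\sum_{|\omega|\ge R}|\hat w^1|^2/\tau_N\Big)^{1/2}=o(R^{-1/2}).
\]
The annulus contains on the order of $R^2$ lattice points, which gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
In both cases the backward signals are bounded in $L^2$, so $S\le C|\hat w^1|^2$.

(i) For $\omega\ne0$, stationarity gives $|\hat w^1|\le C\sqrt{\tau_N}\,|\hat w^L|$ and $|\hat w^L|\le C\sqrt{\tau_N}\,|\hat w^1|$. Since $\tau_N(\omega)\to0$, we get $\hat w^1(\omega)=0$ for all large $\omega$.

(ii) Let $\varphi$ be the activation. By stationarity, the first-layer pre-activations $z$ on training images lie in $H^a$. Suppose that they lie in $H^\sigma$ with $\sigma>1$. This space is an algebra and is closed under composition with smooth functions. So it contains $\varphi(z)$ and $\varphi'(z)$, then $w^2$ and $u_c$ by \eqref{eq:grad}, and then $g_c=\varphi'(z_c)u_c$. Stationarity now gives $w_c\in H^\sigma$ and $z\in H^{\sigma+a}$. By induction each $w_c$ is smooth.
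\end{proof}

\end{document}
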